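# Sparsity and Universal Unimodality

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which Lévy white noises have a unimodal distribution under every linear measurement. Two sufficient conditions follow from classical results: the Lévy measure is symmetric and unimodal, or the noise is self-decomposable. We prove a converse for noises without Gaussian part whose Lévy measure has finite moments of all small positive orders. If the jumps of at least one sign have sub-logarithmic activity, then the two classical families are the only ones. Within this class, compound-Poisson noises must therefore be symmetric up to a drift, and one-sided noises must be self-decomposable. The dichotomy fails for two-sided logarithmic activity, and it fails for one-sided noises of every Blumenthal-Getoor index in (0,2). The latter fact follows from a second characterization: if the Lévy density obeys two-sided power-law scaling, with indices in (0,2) and constants close enough to one, then all measurements are unimodal exactly when the Lévy measure is.**

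***Index Terms*—Infinite divisibility, Lévy white noise, self-decomposability, sparse stochastic process, unimodality.**

## I. Introduction

A continuous-domain white noise $w$ gives rise to one distribution for each window $\varphi$ through which it is observed. Amini and Unser [1] showed that the observations $\langle w,\varphi\rangle$ are infinitely divisible (id) and investigated the features that they share. One such feature is unimodality. If the Lévy measure of $w$ is symmetric and unimodal, then every observation is unimodal [1, Theorem 9]. We call a noise with the latter property *universally unimodal*, and we ask which noises have it.

### A. Motivation

The samples and wavelet coefficients of an innovation-driven signal are all observations of one noise. Universal unimodality thus guarantees that each marginal prior has a single peak, whatever the discretization. Symmetry, however, is unsuitable for many signals, such as those driven by nonnegative impulses.

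Earlier work concerns single id laws or the marginals of a Lévy process, which correspond to rectangular windows. Medgyessy [2] and Wolfe [3] settled the symmetric case. Wolfe also showed that the Lévy measure of any unimodal Lévy process is unimodal, and that a compound-Poisson process whose jumps have nonzero mean and finite variance is eventually not unimodal. Yamazato [4] proved that self-decomposable laws are unimodal, which yields a second family of universally unimodal noises.

For rectangular windows, the two families are not exhaustive. Watanabe constructed unimodal Lévy processes outside both and studied sufficient conditions [5], [6]. To our knowledge, no criterion in terms of the Lévy measure is available for asymmetric processes (see the account in [7]), and the question for all windows has not been considered.

### B. Contribution

General windows mix different scales of the noise, and this makes exact criteria possible. We obtain three of them.

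The first two concern noises of *index zero*, by which we mean that there is no Gaussian part and that the Lévy measure has finite moments of all small positive orders. If the total jump activity is sub-logarithmic, then the noise is universally unimodal exactly when its Lévy measure is symmetric and unimodal (Theorem 2). If the jumps of one sign dominate, then it is universally unimodal exactly when it is self-decomposable (Theorem 3). This is a converse of Yamazato's theorem. Corollary 1 combines the two results.

The third criterion goes the other way. Under power-law scaling with indices in $(0,2)$ and constants close to one, Wolfe's necessary condition is already sufficient, however skewed the noise (Theorem 4). This gives one-sided, universally unimodal noises that are not self-decomposable, for every Blumenthal-Getoor index in $(0,2)$.

Finally, Theorem 5 shows that the logarithmic threshold in Corollary 1 is sharp.

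### C. Outline

Section II fixes the framework. Section III treats noises of index zero, and Section IV goes beyond the two classical families. The longer proofs are in the appendices.

## II. Stochastic Framework

### A. Observations

We use the notation of [1]. An innovation process (white noise) $w$ on $\mathbb R^d$ is specified by a triplet $(\theta,\sigma,V)$, or by the Lévy exponent

$$f(\omega)=\mathrm j\theta\omega-\frac{\sigma^2}{2}\omega^2+\int\big(\mathrm e^{\mathrm j\omega u}-1-\mathrm j\omega u\mathbb 1_{|u|<1}\big)\,\mathrm dV(u).$$

A *window* is a real, bounded, measurable function $\varphi$ of compact support. The observation $X_\varphi=\langle w,\varphi\rangle$ has exponent $\int f(\omega\varphi(\boldsymbol\tau))\,\mathrm d\boldsymbol\tau$.

A *step window* takes nonzero values $a_i$ on finitely many disjoint boxes of volumes $\mu_i$ and vanishes elsewhere. Its exponent and, if $V$ has a density $v$, its Lévy density are

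$$f_\varphi(\omega)=\sum_i\mu_if(a_i\omega),\qquad v_\varphi(u)=\sum_i\frac{\mu_i}{|a_i|}\,v\Big(\frac u{a_i}\Big).\tag{1}$$

Our Fourier transform is $\hat p(\omega)=\int \mathrm e^{\mathrm j\omega x}p(x)\,\mathrm dx$. Complex powers and logarithms take their principal values. Standard facts on id laws are taken from [8].

### B. Unimodality

A law is *unimodal* with mode $m$ if its distribution function is convex on $(-\infty,m)$ and concave on $(m,\infty)$. The unimodal laws form a weakly closed set, as do those with mode $0$.

We call $V$ *unimodal* if it has a density $v$ that is nonincreasing in $|u|$ on each half-line. We call the law, or the noise, *self-decomposable* if $|u|v(u)$ has this property.

**Theorem 1 (classical).** *Let $f$ have the triplet $(\theta,\sigma,V)$.*

1. *If the laws with exponents $tf$, $t>0$, are all unimodal, then $V$ is unimodal [3].*
2. *If $V$ is symmetric and unimodal, then the law with exponent $f$ is unimodal [2], [3].*
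3. *Self-decomposable laws are unimodal [4].*
4. *The convolution of a unimodal law with a Gaussian law is unimodal [9].*

### C. Universal Unimodality

**Definition 1.** *The noise $w$ is universally unimodal if $X_\varphi$ is unimodal for every window $\varphi$. We write $\mathcal O(w)$ for the weak closure of the set of laws of the $X_\varphi$.*

**Lemma 1.** *The laws given by step windows are dense in $\mathcal O(w)$, and so are those given by smooth windows. The set $\mathcal O(w)$ is closed under reflection and convolution.*

*Proof.* Each window is the almost-everywhere limit of uniformly bounded step windows, or smooth windows, with a common compact support. The exponents converge by dominated convergence. The exponents in (1) are closed under addition and under $\omega\mapsto-\omega$, and these properties pass to the closure. □

It is therefore enough to test step windows or smooth windows. If $w$ passes the test, then every law in $\mathcal O(w)$ is unimodal. By truncation, this covers the larger spaces of test functions in [1]. By (1) and Theorem 1, both classical families are universally unimodal.

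## III. Innovations of Index Zero

For $\alpha>0$, set

$$M_\pm(\alpha)=\int_{\pm u>0}|u|^\alpha\,\mathrm dV(u),\qquad M=M_++M_-.$$

**Definition 2.** *The noise $w$ has index zero if $\sigma=0$ and $M(\alpha)<\infty$ for all sufficiently small $\alpha>0$.*

For the small jumps, this says that the Blumenthal-Getoor index vanishes. For the large jumps, it asks only for some positive moment, which is the condition for $w$ to be tempered [10]. Gamma, Laplace, and tempered compound-Poisson noises all qualify.

A change of $\theta$ only translates each observation. In this section, we may thus assume that

$$f(\omega)=\int(\mathrm e^{\mathrm j\omega u}-1)\,\mathrm dV(u).\tag{2}$$

### A. Stable Laws as Observations

Windows with a power-law profile produce stable laws. This is the mechanism behind the series representation in [11].

**Lemma 2.** *Let $0<\alpha<1$ and $M(\alpha)<\infty$. For each $c>0$, the set $\mathcal O(w)$ contains the law with exponent*

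$$-c\big(M_+(\alpha)(-\mathrm j\omega)^\alpha+M_-(\alpha)(\mathrm j\omega)^\alpha\big).$$

*Proof.* By Fubini's theorem,

$$\int_0^\infty f(a\omega)\frac{\mathrm da}{a^{1+\alpha}}=\Gamma(-\alpha)\big(M_+(\alpha)(-\mathrm j\omega)^\alpha+M_-(\alpha)(\mathrm j\omega)^\alpha\big),$$

where $\Gamma(-\alpha)<0$. Positive multiples of the Riemann sums over $[1/n,n]$ have the form (1). We refine the sums and then let $n\to\infty$. □

### B. Sub-Logarithmic Activity

If $|u|v(u)\to\lambda_\pm$ as $u\to0\pm$ for a noise of index zero, then $\alpha M_\pm(\alpha)\to\lambda_\pm$. In that case, the positive jumps above a small level $r$ have intensity about $\lambda_+\log(1/r)$. We accordingly call the activity *sub-logarithmic* when the corresponding lower limit of $\alpha M$, $\alpha M_+$, or $\alpha M_-$ vanishes.

**Theorem 2.** *Let $w$ have index zero and $\liminf_{\alpha\downarrow0}\alpha M(\alpha)=0$. Then $w$ is universally unimodal if and only if $V$ is symmetric and unimodal.*

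*Proof.* Only necessity needs proof, and we may assume that $V\ne0$.

Let $\varphi$ be a step window. By (2), $|X_\varphi|$ is at most the sum of the absolute values of its jumps. Since $1-\mathrm e^{-y}\le y^\alpha$ for $0<\alpha<1$,

$$\mathbb E\{\mathrm e^{-s|X_\varphi|}\}\ge\exp\Big(-s^\alpha M(\alpha)\sum_i\mu_i|a_i|^\alpha\Big).$$

Take $s=\mathrm e^{1/\alpha}$ along a sequence $\alpha\downarrow0$ with $\alpha M(\alpha)\to0$. The right side is then $s^{-o(1)}$.

If $X_\varphi$ had a nonzero mode, its law would have a bounded density near $0$, and the left side would be $O(1/s)$. Hence its mode is $0$. By Lemma 1, every law in $\mathcal O(w)$ has mode $0$.

By Lemmas 1 and 2, $\mathcal O(w)$ contains the law with exponent $f(\omega)-c|\omega|^\alpha$, for a fixed small $\alpha$ and every $c>0$. Its density is smooth, so its derivative at $0$ vanishes:

$$\int_0^\infty\omega\,\Im\{\mathrm e^{f(\omega)}\}\,\mathrm e^{-c\omega^\alpha}\,\mathrm d\omega=0,\qquad c>0.$$

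Uniqueness of the Laplace transform in the variable $\omega^\alpha$ shows that $\mathrm e^f$ is real. Thus $V$ is symmetric. It is unimodal by Theorem 1. □

### C. Dominant Jumps of One Sign

The next proof uses Lemma 2 to produce an almost flat density, against which any increase of $|u|v(u)$ becomes visible. Renormalized limits of stable laws as $\alpha\downarrow0$ are known in other contexts [12].

**Theorem 3.** *Let $w$ have index zero, with $V\ne0$ and*

$$\liminf_{\alpha\downarrow0}\frac{\min(M_+(\alpha),M_-(\alpha))}{M(\alpha)}=0.$$

*Then $w$ is universally unimodal if and only if it is self-decomposable.*

*Proof.* Again only necessity needs proof. After replacing $w$ by $-w$ if needed, there are $\alpha_n\downarrow0$ with $\rho_n=M_-(\alpha_n)/M_+(\alpha_n)\to0$.

Say that a real tempered distribution $D$ has property (P) if

$$\langle D,g_1\rangle<0<\langle D,g_2\rangle$$

never holds for nonnegative $g_1,g_2\in C_c^\infty(0,\infty)$ such that the support of $g_1$ lies to the left of that of $g_2$. The derivative of a smooth unimodal density has (P). The property is preserved by limits, by positive multiples, and by adding multiples of the Dirac mass $\delta_0$.

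Fix $c>0$ and $0<t<1/c$, and set $\gamma=1-ct$. By Lemmas 1 and 2, the law with exponent

$$tf(\omega)-\frac\gamma{\alpha_n}\big((-\mathrm j\omega)^{\alpha_n}+\rho_n(\mathrm j\omega)^{\alpha_n}\big)\tag{3}$$

has a smooth unimodal density $p_n$. Hence $D_n=\mathrm e^{\gamma(1+\rho_n)/\alpha_n}p_n'$ has (P). Its Fourier transform is

$$-\mathrm j\omega\,\exp\Big(tf(\omega)-\gamma\frac{(-\mathrm j\omega)^{\alpha_n}-1}{\alpha_n}-\gamma\rho_n\frac{(\mathrm j\omega)^{\alpha_n}-1}{\alpha_n}\Big).$$

For $\omega\neq0$, this converges to $\mathrm e^{tz(\omega)}$, where $z(\omega)=f(\omega)+c\log(-\mathrm j\omega)$. For $0<\alpha<1$, we have

$$\Re\Big\{\frac{(\pm\mathrm j\omega)^\alpha-1}{\alpha}\Big\}\ge\cos(\pi\alpha/2)\log|\omega|-1.$$

Therefore $|\hat D_n(\omega)|\le\mathrm e(1+|\omega|)$ as soon as $\gamma(1+\rho_n)\le1$. The convergence thus holds in $\mathcal S'$, and the inverse transform of $\mathrm e^{tz}$ has (P).

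The inverse transform of $(\mathrm e^{tz}-1)/t$ then has (P) as well. Since $|\mathrm e^{tz}-1|/t\le|z|(1+|\omega|)$, we may let $t\downarrow0$. It follows that the inverse transform of $z$ has (P).

On $(0,\infty)$, the inverse transform of $f$ is $V$. That of $\log(-\mathrm j\omega)$ is $-1/u$, as one sees by letting $r\downarrow0$ in

$$\log(r-\mathrm j\omega)=\log r-\int_0^\infty(\mathrm e^{\mathrm j\omega u}-1)\,\mathrm e^{-ru}\,\frac{\mathrm du}u.$$

By Theorem 1, $V$ has a monotone density $v$ on $(0,\infty)$. We have shown that $v(u)-c/u$ has (P) for every $c>0$.

Suppose that $u_1v(u_1)<u_2v(u_2)$ at continuity points $0<u_1<u_2$. Choosing $c$ between these values and concentrating $g_i$ near $u_i$ violates (P). Hence $uv(u)$ is nonincreasing. Replacing $tf(\omega)$ by $tf(-\omega)$ in (3) gives the same conclusion for $uv(-u)$. □

**Corollary 1.** *Let $w$ have index zero and*

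$$\liminf_{\alpha\downarrow0}\ \alpha\min\big(M_+(\alpha),M_-(\alpha)\big)=0.\tag{4}$$

*Then $w$ is universally unimodal if and only if $V$ is symmetric and unimodal or $w$ is self-decomposable.*

*Proof.* If Theorem 2 does not apply, then $\alpha M(\alpha)$ is bounded away from $0$ for small $\alpha$. Condition (4) then gives the hypothesis of Theorem 3. □

For a noise of index zero, (4) holds in particular when $V$ has finite mass on one of the half-lines.

**Illustration 1.** *Add uniformly distributed impulses to a gamma noise, so that $v(u)=\mathrm e^{-u}/u+\eta\mathbb 1_{(0,R)}(u)$ for $u>0$ and $v(u)=0$ for $u<0$. This Lévy measure is unimodal for all $\eta,R>0$. By Theorem 3, the noise is universally unimodal exactly when $\eta\le\mathrm e^{-R}$. Above this exponentially small threshold, some smooth window gives a law that is not unimodal.*

## IV. Beyond the Two Classical Families

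### A. Power-Law Activity

For $0<\alpha\le\beta<2$ and $\varepsilon\geq0$, consider the scaling condition

$$\frac{r^{-1-\beta}}{1+\varepsilon}\,v(u)\le v(ru)\le(1+\varepsilon)\,r^{-1-\alpha}\,v(u),\qquad u\ne0,\ r\ge1.\tag{5}$$

It imposes no relation between the two half-lines, and $v$ may vanish on one of them. For $\varepsilon=0$, it implies self-decomposability. For $\varepsilon>0$, it does not even imply that $v$ is monotone.

**Theorem 4.** *For all $0<\alpha\le\beta<2$, there is $\varepsilon>0$ with the following property. A noise with arbitrary $\theta,\sigma$ and a Lévy density satisfying (5) is universally unimodal if and only if its Lévy measure is unimodal.*

As in [4], [6], we treat the two signs of the jumps separately. A bounded $C^1$ density has *Yamazato's property* if, for some $m$, it is nondecreasing and log-concave on $(-\infty,m]$ and nonincreasing on $[m,\infty)$.

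**Proposition 1.** *For all $0<\alpha\le\beta<2$, there is $\varepsilon>0$ with the following property. Let $v$ vanish on $(-\infty,0)$, be positive, nonincreasing, and right-continuous on $(0,\infty)$, and satisfy (5). Then every law with triplet $(\theta,0,v)$ has a density with Yamazato's property.*

**Lemma 3.** *If $X_+$ and $X_-$ are independent and their densities have Yamazato's property, then $X_+-X_-$ is unimodal.*

Proposition 1 is proved in Appendix A. Lemma 3 is Yamazato's convolution lemma [4]. Because our laws need not be supported on a half-line, we include its proof in Appendix B.

*Proof of Theorem 4.* Necessity is part of Theorem 1.

Conversely, let $V$ be unimodal, and take the monotone version of $v$ that is right-continuous in $|u|$. For each $r$, it satisfies (5) almost everywhere, and hence everywhere. By (1), these properties pass to $v_\varphi$ for every step window, with the same $\alpha,\beta,\varepsilon$. On each half-line, $v_\varphi$ is either positive or identically zero.

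We can thus write $X_\varphi=X_+-X_-+G$ with independent terms. Here $G$ is Gaussian or constant, and each of $X_\pm$ is zero or covered by Proposition 1. Lemma 3 and Theorem 1 show that $X_\varphi$ is unimodal. □

**Illustration 2.** *Fix $\alpha\in(0,2)$ and $q>1$. Let $v(u)=q^{-(1+\alpha)n}$ for $q^n\le u<q^{n+1}$, $n\in\mathbb Z$, and let $v(u)=0$ for $u<0$. Then (5) holds with $\beta=\alpha$ and $1+\varepsilon=q^{1+\alpha}$. For $q$ close to $1$, this one-sided semistable noise is universally unimodal. It is not self-decomposable, since $uv(u)$ increases on every step. Thus the conclusion of Theorem 3 fails at every Blumenthal-Getoor index in $(0,2)$.*

### B. Two-Sided Logarithmic Activity

The other hypothesis of Corollary 1 is also sharp, in that no positive bound can replace the zero in (4).

**Theorem 5.** *For every $\lambda>0$, there is a universally unimodal noise of index zero with $\lim_{u\to0}|u|v(u)=\lambda$ that is not self-decomposable and whose Lévy measure is not symmetric.*

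The noise has Cauchy-distributed jumps whose centers are slightly displaced, by an amount that depends on their scale. The construction and the proof are in Appendix C.

## V. Conclusion

We characterized universal unimodality in three regimes. For noises of index zero, the criterion is a symmetric unimodal Lévy measure when the activity is sub-logarithmic, and self-decomposability when one sign dominates. Under the scaling condition (5) with small $\varepsilon$, unimodality of the Lévy measure suffices.

We have not classified all noises. In particular, Theorem 5 shows that two-sided logarithmic activity admits further examples, and we have no criterion there. Also, the constant $\varepsilon$ in Theorem 4 comes from compactness and is not explicit.

## Appendix A: Proof of Proposition 1

We assume $0\le\varepsilon\le1$. The positive constants $c,C$ depend only on $\alpha$ and $\beta$.

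Set $k(u)=uv(u)$. By (5), $k$ tends to $\infty$ at $0$ and to $0$ at $\infty$, and $k(u)\le8k(2u)$. After a dilation and a translation of the law, we may therefore assume that $1\le v(1)\le8$ and $\theta=0$. Then

$$\tfrac12u^{-\alpha}\le k(u)\le16u^{-\beta}\quad(u\le1),\qquad \tfrac12u^{-\beta}\le k(u)\le16u^{-\alpha}\quad(u\ge1).\tag{6}$$

Since $v$ is monotone,

$$\int_0^h(1-\cos\omega u)\,v(u)\,\mathrm du\ge\tfrac19\,\omega^2h^2k(h)\qquad\text{if }|\omega|h\le1.\tag{7}$$

Hence any id law whose Lévy density is at least $v/2$ on $(0,1]$ has a characteristic function bounded by $C\mathrm e^{-c|\omega|^\alpha}$. Its density is smooth and, together with its first two derivatives, bounded by $C$.

Let $p$ be the density with triplet $(0,0,v)$. It vanishes to the left of $\ell=-\int_0^1k(u)\,\mathrm du\in[-\infty,0)$. As there are no negative jumps, $\int\mathrm e^{-sx}p(x)\,\mathrm dx<\infty$ for all $s\ge0$.

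**Step 1: The left tail.** We use the standard method of exponential tilting; see [13] for its use under scaling conditions. For $s>0$, the density proportional to $\mathrm e^{-sx}p(x)$ is id, with Lévy density $\mathrm e^{-su}v(u)$ and mean

$$m(s)=\int_0^\infty(\mathrm e^{-su}-\mathbb 1_{u<1})\,k(u)\,\mathrm du.$$

The function $m$ is continuous and decreases strictly to $\ell$.

Let $s\ge1$ and $\kappa=k(1/s)\ge s^\alpha/2$. By (5), the variance $b^2$ of the tilted law is comparable to $\kappa s^{-2}$, and its third cumulant is at most $C\kappa s^{-3}$. Its standardized characteristic function $\chi$ satisfies

$$|\log\chi(y)+y^2/2|\le C\kappa^{-1/2}|y|^3,\qquad|\chi(y)|\le\mathrm e^{-c\min(y^2,|y|^\alpha)}.$$

The first bound is Taylor's formula. For the second, apply (7) with $\omega=y/b$ and $h=\min(1/s,1/|\omega|)$. If $|\omega|\le s$, the resulting exponent is at least $cy^2$. Otherwise, it is at least $c\kappa(|\omega|/s)^\alpha\ge c\kappa^{1-\alpha/2}|y|^\alpha$.

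By Fourier inversion, the standardized density and its first two derivatives converge to those of the standard Gaussian as $s\to\infty$, uniformly in $v$. Tilting does not change $(\log p)''$. Evaluating at the mean, we obtain $s_0=s_0(\alpha,\beta)$ such that

$$p>0\quad\text{and}\quad(\log p)''<0\qquad\text{on }(\ell,m(s_0)].\tag{8}$$

**Step 2: The right tail.** We show that there are $\varepsilon_0,R>0$, depending only on $\alpha$ and $\beta$, such that

$$p'(x)<0\qquad\text{for }x\ge R\text{ and }\varepsilon\le\varepsilon_0.\tag{9}$$

Let $N=24/\alpha$ and $L=x/N\ge4$. Split $v=v_0+v_1$, where $v_1=\min(v,v(L))$. Then $v_0$ vanishes beyond $L$, while $v_0\ge v/2$ on $(0,L/4]$. Also, $\Lambda=\int v_1\le C$.

Let $g$ be the density with triplet $(\theta_0,0,v_0)$, where $\theta_0=-v(L)/2\in[-4,0]$. Then

$$\mathrm e^\Lambda p=g+\sum_{n\ge1}\frac{v_1^{*n}*g}{n!}.$$

The distributional derivative of $v_1$ is $v(L)\delta_0-\nu$, where $\nu=-\mathrm dv$ on $(L,\infty)$ is a positive measure of mass $v(L)$. For $n\ge2$, it follows that $|(v_1^{*n}*g)'|\le2v(L)^2\Lambda^{n-2}$. Since $v(L)\le Cv(x)$,

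$$\mathrm e^\Lambda p'(x)\le|g'(x)|+Cg(x)+Cv(x)^2-\int g(x-u)\,\mathrm d\nu(u).\tag{10}$$

To bound the first two terms, let $z=\alpha\log L/(4L)\le1$. By (6),

$$\log\int\mathrm e^{zy}g(y)\,\mathrm dy\le C+z\mathrm e^{zL}\int_1^Lk(u)\,\mathrm du\le C+CzL^{\alpha/4}L^{1-\alpha/2}\le C.$$

Thus $\mathrm e^{zy}g(y)$ is a bounded multiple of an id density whose Lévy density is at least $v/2$ on $(0,1]$. It is bounded by $C$, as is its derivative. Therefore

$$g(x)+|g'(x)|\le C\mathrm e^{-zx}=CL^{-6}\le Cv(x)^2.$$

We next bound $g$ from below. For $2\le y\le L/8$, the function $v_2=\frac12v(2y)\mathbb 1_{[y/2,3y/2]}$ is at most $v_0$ and has mass at most $C$. So $g$ is the convolution of the compound-Poisson law with Lévy density $v_2$ and the law with triplet $(\theta_0,0,v_0-v_2)$.

By (6), the latter laws form a tight family. They give mass at least $1/2$ to $[-y/2,y/2]$ once $y\ge y_0=y_0(\alpha,\beta)\geq 2$. Keeping only the term with one jump from $v_2$ yields

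$$g(y)\ge c\,v(2y),\qquad y_0\le y\le L/8.$$

Now take $0<\eta\le1/(16N)$, $x\ge y_0/\eta$, and $\varepsilon\le\eta/2$. By (5), $g\ge c\eta^{-1-\alpha}v(x)$ on $[\eta x,2\eta x]$. Moreover,

$$\nu\big((x-2\eta x,x-\eta x]\big)\ge\Big(\frac{1+\eta}{1+\varepsilon}-1\Big)v(x-\eta x)\ge\frac\eta4\,v(x).$$

Substitution into (10) gives

$$\mathrm e^\Lambda p'(x)\le(C-c\eta^{-\alpha})\,v(x)^2,$$

with $c,C$ independent of $\eta$. Fixing a small $\eta$ proves (9).

**Step 3: Nondegeneracy when $\varepsilon=0$.** In this case, $k$ is locally Lipschitz and $k'\le-\alpha k/u$ almost everywhere. For each $s\ge0$, the density $g$ proportional to $\mathrm e^{-sx}p(x)$ is self-decomposable and hence unimodal. In particular, (8) and (9) imply that $p>0$ on $(\ell,\infty)$.

We claim that $g''(x_0)<0$ at every critical point $x_0>\ell$ of $g$. Unimodality excludes $g''(x_0)>0$, so suppose that $g''(x_0)=0$. Consider the linear map

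$$h\mapsto\big((h*g')(x_0),(h*g'')(x_0)\big),\qquad h\in C_c^\infty(0,\infty).$$

It is onto $\mathbb R^2$. Otherwise, a nontrivial linear combination of $g'$ and $g''$ would vanish on $(-\infty,x_0)$. On that half-line, $g$ would be affine or of the form $c_1+c_2\mathrm e^{c_3x}$. Since $\mathrm e^{-rx}g(x)$ is integrable for all $r>0$, it would vanish there, contradicting $g(x_0)>0$.

Choose $h_1,h_2$ with linearly independent images. For $\zeta\in\mathbb R^2$, set

$$h_\zeta=\zeta_1h_1+\zeta_2h_2,\qquad g_\zeta=g+\sum_{n\ge1}\frac{h_\zeta^{*n}*g}{n!}.$$

For small $\zeta$, the function $\mathrm e^{-su}k(u)+uh_\zeta(u)$ is still positive and nonincreasing. Since $\hat g_\zeta=\hat g\exp(\hat h_\zeta)$, the function $g_\zeta$ is a positive multiple of a self-decomposable density, and it is unimodal.

The smooth map $\zeta\mapsto(g_\zeta'(x_0),g_\zeta''(x_0))$ vanishes at $0$ and has an invertible differential there. It therefore takes a value $(0,\delta)$ with $\delta>0$ at some small $\zeta$. Then $g_\zeta$ has a strict local minimum, a contradiction. This proves the claim.

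With $s=0$, the claim shows that $p$ has a unique critical point $x_*$ in $(\ell,\infty)$. For $x\in(\ell,x_*]$, the choice $s=(\log p)'(x)\geq0$ gives $(\log p)''(x)<0$. By continuity, there is $x_1>x_*$ such that

$$(\log p)''<0\ \text{ on }(\ell,x_1],\qquad p'<0\ \text{ on }[x_1,\infty).\tag{11}$$

**Step 4: Compactness.** Suppose that the proposition fails for normalized Lévy densities $v_n$ with $\varepsilon_n\to0$. By Helly's theorem, a subsequence converges pointwise to some $v$, which satisfies (5) with $\varepsilon=0$. Step 3 applies to this limit.

By (6), (7), and dominated convergence, $p_n\to p$ uniformly together with two derivatives. Also, $m_n(s_0)\to m(s_0)>m(2s_0)>\ell$.

For large $n$, we thus have $p_n>0$ and $(\log p_n)''<0$ on $[m(2s_0),x_1]$, and $p_n'<0$ on $[x_1,R]$. Either interval may be empty. Together with (8) and (9), this shows that $p_n$ is log-concave on $(-\infty,x_1]$ and decreasing on $[x_1,\infty)$. It therefore has Yamazato's property, a contradiction. □

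## Appendix B: Proof of Lemma 3

Let $p_1$ and $p_2$ be the densities of $X_+$ and $-X_-$, translated so that $m=0$ for both. Set $h=p_1*p_2$, so that

$$h'(x)=\int p_1'(y)\,p_2(x-y)\,\mathrm dy.$$

Let $0\le x<x'$ and suppose that $h'(x)\le0$. If $p_2(x)=0$, then $h'(x')\le0$ directly. Otherwise, set $A=p_2(x')/p_2(x)\le1$. We compare the two integrands.

- For $y\le0$, log-concavity gives $p_2(x'-y)\le Ap_2(x-y)$.
- For $0\le y\le x$, it gives the reverse inequality.
- For $x<y\le x'$, we have $p_2(x'-y)\ge p_2(x'-x)\ge Ap_2(0)\ge Ap_2(x-y)$.
- For $y>x'$, monotonicity gives $p_2(x'-y)\ge Ap_2(x-y)$.

Hence $h'(x')\le Ah'(x)\le0$.

Exchanging the roles of $X_+$ and $X_-$ shows that $h'(x)\ge0$ implies $h'(x')\ge0$ for $x'<x\le0$. Whatever the sign of $h'(0)$, these two implications prevent $h'$ from being negative at one point and positive at a later one. □

## Appendix C: Proof of Theorem 5

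Multiplying $f$ by a positive constant does not change the set of exponents (1), so it suffices to treat $\lambda=1/2$. In this appendix, $c$ and $C$ are positive absolute constants.

**Step 1: Construction.** Let

$$P(y)=\frac1{\pi(1+y^2)},\qquad k(s)=\min(1,s^{-1/2}),\qquad b(s)=\sqrt s\,\mathbb 1_{s\le1}.$$

For a small $\delta\in(0,1)$, define $f$ by (2) with

$$v(u)=\int_0^\infty P\Big(\frac us-\delta b(s)\Big)\frac{k(s)}{s^2}\,\mathrm ds.$$

Equivalently,

$$f(\omega)=\int_0^\infty\big(\mathrm e^{-s|\omega|+\mathrm j\delta\omega sb(s)}-1\big)\frac{k(s)}s\,\mathrm ds.$$

We have $M(\alpha)<\infty$ for $0<\alpha<1/2$. For $u>0$, the substitution $y=u/s$ gives

$$uv(\pm u)=\int_0^\infty P(y)k(u/y)\,\mathrm dy+\int_u^\infty\Big(P\big(y\mp\delta\sqrt{u/y}\big)-P(y)\Big)\mathrm dy.$$

The first integral is $\frac12+O(u)$. By dominated convergence in the second,

$$uv(\pm u)=\frac12\pm\delta\sqrt u\int_0^\infty\frac{|P'(y)|}{\sqrt y}\,\mathrm dy+o(\sqrt u),\qquad u\downarrow0.$$

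Thus $V$ is not symmetric. The noise is not self-decomposable, because $uv(u)$ exceeds its limit at $0$ for small $u$. It remains to prove unimodality for all step windows with one value of $\delta$.

**Step 2: A mixture representation.** Fix a step window. For each $i$, take an independent Poisson process of points $s$ with intensity $\mu_ik(s)\,\mathrm ds/s$. Summing over all points, set

$$T=\sum|a_i|s,\qquad Z=\sum a_is\,b(s).$$

Then $0<T<\infty$ and $|Z|\le T$. Comparing characteristic functions shows that $X_\varphi$ has the density

$$p(x)=\mathbb E\big\{T^{-1}P\big((x-\delta Z)/T\big)\big\},$$

which is smooth away from $0$. Replacing $\varphi$ by $-\varphi$ reflects $p$ and leaves $T$ and $|Z|$ unchanged. All estimates below for $x>0$ therefore have counterparts for $x<0$.

Set $W=-P'$ and $F(x)=\mathbb E\{T^{-2}W(x/T)\}$. For $y>0$, we have $cy(1+y)^{-4}\le W(y)\le y$. Also, $W'\ge c$ on $[0,1/2]$. The mean-value theorem gives, for $x>0$,

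$$|p'(x)+F(x)|\le C\delta\,\mathbb E\{|Z|(T+x)^{-3}\},\tag{12}$$

$$x\,|p''(x)+F'(x)|\le C\delta\,\mathbb E\{|Z|T^{-3}W(x/T)\}.\tag{13}$$

Define

$$K(t)=\sum_i\mu_ik(t/|a_i|),\qquad H(t)=\sum_i\mu_ib(t/|a_i|).$$

The function $K$ is Lipschitz and nonincreasing, and $\sqrt tK(t)$ is nondecreasing. For $G\ge0$, the Mecke formula [14, Theorem 4.1] yields

$$\mathbb E\{TG(T)\}=\int_0^\infty K(u)\,\mathbb E\{G(T+u)\}\,\mathrm du,\qquad\mathbb E\{|Z|G(T)\}\le\int_0^\infty H(u)\,\mathbb E\{G(T+u)\}\,\mathrm du.\tag{14}$$

Thus $T$ has a density $q$ with $tq(t)=(K*q)(t)$, the classical equation for self-decomposable densities [4], [8]. It follows that $q$ is positive and $C^1$ on $(0,\infty)$, with

$$tq'(t)=(K(t)-1)q(t)+\int_0^t\big(q(t)-q(t-u)\big)|K'(u)|\,\mathrm du.$$

Near $0$, $q$ is a multiple of $t^{K(0)-1}$. The equation shows that a first zero of $q'$ cannot occur while $K>1$. Writing $Q(t)=q(t)/t$, we obtain

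$$q'(t)>0\quad\text{and}\quad tQ'(t)\ge(K(t)-2)Q(t)\qquad\text{if }K(t)>1.\tag{15}$$

In this notation, $F(x)=\int_0^\infty Q(t)W(x/t)\,\mathrm dt/t$.

**Step 3: The outer region.** If $K(0)\le2$, set $t_0=0$. Otherwise, choose $0<t_0<t_1$ with

$$K(t_1)=2,\qquad K(t_0)-2=\sqrt{t_0/t_1}.$$

In both cases, $K\le3$ on $[t_0,\infty)$. Define

$$A(t)=t^{-2}\exp\Big(-\int_t^\infty K(u)\frac{\mathrm du}u\Big),$$

so that $tA'/A=K-2$. If $t_0=0$, then $A$ is nonincreasing. If $t_0>0$, then $K(t)-2$ is at most $\sqrt{t/t_1}$ on $[t_0,t_1]$ and is nonpositive afterward. In either case,

$$A(t')\le\mathrm e^2A(t),\qquad t'\ge t\ge t_0,\quad t>0.\tag{16}$$

The event $T\le t$ excludes jumps larger than $t$, so $\mathbb P(T\le t)\le t^2A(t)$.

For a reverse bound, let $t\ge t_0$. The jumps below $t/144$ have expected sum $\int_0^{t/144}K\le t/2$, and $\int_{t/144}^tK(u)\,\mathrm du/u\le72$. Markov's inequality and independence give $\mathbb P(T\le t)\ge ct^2A(t)$. Since $tq(t)\ge K(t)\mathbb P(T\le t)$,

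$$Q(t)\ge cK(t)A(t),\qquad t\ge t_0.\tag{17}$$

Let $x\ge t_0$ and $x>0$. Integrating (17) over $[x,2x]$ gives $F(x)\ge cK(x)A(x)$. For $y\ge x$, (16) gives

$$\mathbb E\{(T+y)^{-3}\}\le3\int_y^\infty t^{-4}\,\mathbb P(T\le t)\,\mathrm dt\le\frac{CA(x)}y.$$

Termwise integration shows that $\int_0^\infty H(u)(u+x)^{-1}\,\mathrm du\le2K(x)$. By (14),

$$\mathbb E\{|Z|(T+x)^{-3}\}\le CK(x)A(x).\tag{18}$$

For small $\delta$, (12) now yields

$$xp'(x)<0\qquad\text{for }|x|\ge t_0,\ x\ne0.\tag{19}$$

This completes the proof when $t_0=0$.

**Step 4: Error bounds in the inner region.** Assume that $t_0>0$ and set $S=A(t_0)$. Since $K(0)>2$, we have $Q(0+)=0$ and $\mathbb E\{T^{-2}\}<\infty$. In particular, $p\in C^1(\mathbb R)$.

By (15), $Q$ increases on $(0,t_0]$. Since $K(2t_0)>1$, the density $q$ increases on $(0,2t_0]$, so $t_0q(t_0)\le\mathbb P(T\le2t_0)$. With (16) and (17), this gives

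$$Q(t_0)\le CS,\qquad Q\ge cS\ \text{ on }[t_0,2t_0].\tag{20}$$

For $a>0$ and $t\le t_1$, we have

$$\frac1t\int_0^tb(u/a)\,\mathrm du\le2\big(k(t/a)-k(t_1/a)\big)+4\sqrt{t/t_1}\,k(t_1/a).$$

To see this, note that the left side is at most $\min(\sqrt{t/a},k(t/a))$, and distinguish three cases.

- If $a,t\le t_1/4$, then $k(t_1/a)\le k(t/a)/2$, and the first term suffices.
- If $a>t_1/4$, then $k(t_1/a)\ge1/2$, and the second term suffices.
- If $t>t_1/4$, then $k(t/a)\le2k(t_1/a)$, and the second term suffices.

Summing with $a=|a_i|$ and weights $\mu_i$ gives, for $t\le t_0$,

$$\frac1t\int_0^tH\le2(K(t)-2)+8\sqrt{t/t_1}\le10(K(t)-2).$$

By (15), $(H*q)(t)\le q(t)\int_0^tH\le10t^3Q'(t)$ on $(0,t_0]$. We use this in (14) for $T\le t_0$, and we use (18) with $x=t_0$ for $T>t_0$. For every bounded $G\ge0$, we obtain

$$\mathbb E\{|Z|T^{-3}G(T)\}\le10\int_0^{t_0}G(t)Q'(t)\,\mathrm dt+CS\sup_{t>t_0}G(t).\tag{21}$$

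Taking $G=1$ and using (12) and (20) gives

$$|p'(x)+F(x)|\le C\delta S,\qquad x>0.\tag{22}$$

**Step 5: Concavity near critical points.** Suppose that $0<x<t_0$ and $|p'(x)|\le\delta S$. Set $\xi=x/t_0$. By (22), $F(x)\le C\delta S$.

Integration over $[t_0,2t_0]$ gives $F(x)\ge cS\xi$, so $\xi\le1/4$ for small $\delta$. Integration over $[2x,4x]$ then gives $F(x)\ge cQ(2x)$. Therefore

$$Q(2x)\le C\delta S.\tag{23}$$

We have $xF'(x)=-\int_0^\infty Q(t)\,\partial_t[W(x/t)]\,\mathrm dt$. By (20) and the lower bound on $W'$, the part over $t>t_0$ is at least $cS\xi$. Integrating the rest by parts yields

$$xF'(x)\ge\int_0^{t_0}Q'(t)\big(W(x/t)-W(\xi)\big)\,\mathrm dt+cS\xi.$$

By (13) and (21),

$$-xp''(x)\ge\int_0^{t_0}Q'(t)\big[(1-C\delta)W(x/t)-W(\xi)\big]\,\mathrm dt+(c-C\delta)S\xi.$$

For small $\delta$, the square bracket is at least $-\xi$ when $t<2x$. It is at least $-C\delta\xi$ when $2x\le t\le t_0$, because $W$ increases on $[0,1/2]$. Using (20) and (23), we conclude that

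$$-xp''(x)\ge(c-C\delta)S\xi>0$$

for a sufficiently small absolute constant $\delta$.

By reflection, $p''(x)<0$ whenever $0<|x|<t_0$ and $|p'(x)|\le\delta S$. By (19), all zeros of the continuous function $p'$ lie in $(-t_0,t_0)$. Hence $p'$ is strictly decreasing near each of its zeros, including a possible zero at the origin. It thus has exactly one zero, and $p$ is unimodal. □
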